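# Accelerating Gradient Boosting Machines Beyond $1/M^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Accelerated Gradient Boosting Machine (AGBM) of Lu, Karimireddy, Ponomareva and Mirrokni (2020) minimizes a smooth convex loss at the rate $O(1/(\Theta^4M^2))$, where $M$ counts weak learners and $\Theta$ is their minimal cosine angle. Under the same hypotheses, and with the same access to the loss, we obtain the rate $O(e^{-\Theta^2M/6})$. Strong convexity is not needed. These hypotheses force the learners to span all prediction vectors, and we also remove that restriction. If the span has codimension $k$, the loss is $\sigma$-smooth and some minimizer has norm at most $R$, then the optimal number of weak-learner calls for error $\varepsilon$ is of order

$$\frac{k+1}{\Theta^2}\,\log\Big(1+\frac{1}{k+1}\sqrt{\frac{\sigma R^2}{\varepsilon}}\Big).$$

We give an algorithm that attains this bound and a matching lower bound for all deterministic boosting algorithms.

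## 1 Introduction

The Gradient Boosting Machine (GBM) of Friedman (2001) builds a predictor by repeatedly fitting a weak learner to the negative gradient of the training loss. These fits dominate the training time, and their number bounds the size of the model. It is therefore natural to ask how few fits can achieve a given loss.

Write $N=\sqrt{\sigma R^2/\varepsilon}$. The main theorem of Lu et al. (2020, Theorem 4.1) shows that AGBM reaches error $\varepsilon$ with $O(\Theta^{-2}N)$ weak learners. To our knowledge, this is still the best guarantee for general smooth convex losses. It also appears final, because Nesterov's rate is optimal for black-box convex optimization.

Boosting, however, hides something different. The loss is a sum of one-dimensional functions, and the black box is the class of learners. We show that this changes the optimal rate.

- **An exponential improvement in the setting of AGBM** (Theorem 4.1). The Bracketing Gradient Boosting Machine needs $O(\Theta^{-2}\log N)$ weak learners. An iteration uses one pseudo-residual at the current model, one weak learner, and $O(n)$ further operations on $n$ samples.
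- **A guarantee for every class of learners** (Theorem 4.2). An implicit version of AGBM needs $O(\Theta^{-2}(k+1)\log(1+N/(k+1)))$ calls when the span has codimension $k$. This is never more than $O(\Theta^{-2}N)$, and it is logarithmic in $1/\varepsilon$ for each fixed $k$.
- **A matching lower bound** (Theorem 4.3 and Corollary 4.4). Both bounds are optimal up to absolute constants, simultaneously in $k$, $\varepsilon$ and $\Theta\le1/\sqrt2$.

**Related Literature.**

**Rates for GBM:** Grubb and Bagnell (2011) and Lu and Mazumder (2020) proved linear convergence for smooth, strongly convex losses, at a rate that degrades with the condition number. The latter paper introduced the minimal cosine angle and proved an $O(1/M)$ rate without strong convexity. Telgarsky (2012) obtained linear rates, with instance-dependent constants, for a family of classification losses under weak learnability or attainability of the minimum.

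**Accelerated, Proximal and Newton Boosting:** Biau et al. (2019) added momentum to GBM, and Lu et al. (2020) proved the first accelerated rate. Fouillen et al. (2018) introduced proximal steps into boosting. More recently, Zozoulenko et al. (2026a) proved an $O(1/M^2)$ rate for Newton boosting with Lipschitz Hessians. Zozoulenko et al. (2026b) obtained $O(1/(\bar\Theta^4M^2))$ under a self-concordance condition, where $\bar\Theta$ is an average cosine in the Hessian norm. The global linear rates in these two papers require a Hessian-dominance condition on the loss.

**Techniques We Build On:** Our general method approximates projections by matching pursuit (Mallat and Zhang, 1993), as Grubb and Bagnell (2011) do. It carries fitting errors forward in the manner of that paper and of AGBM. Its outer loop is an accelerated inexact proximal point method (Güler, 1992; Monteiro and Svaiter, 2013). Jiang and Mokhtari (2023) learn a Hessian from the rejected steps of such a loop, whereas we learn the projection onto the span of the learners. For this we use the symmetric update of Powell (1970) and a determinant potential in the spirit of Byrd and Nocedal (1989). The lower bound adapts the resisting oracles and chain quadratics of Nemirovski and Yudin (1983) and Nesterov (2004).

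## 2 Gradient Boosting Machine

We are given samples $(x_i,y_i)$, $i=1,\dots,n$, and a class $\mathcal B$ of weak learners. An *ensemble* is a linear combination of learners. We identify a function $f$ with its prediction vector $[f(x_i)]_i\in\mathbb R^n$. Norms are Euclidean and logarithms are natural.

Let $V\subseteq\mathbb R^n$ be the span of $\mathcal B$, let $P$ be the orthogonal projection onto $V$, and let $k=n-\dim V$. The training problem is

$$\min_{f\in V}\ L(f),\qquad L(u):=\sum_{i=1}^n\ell(y_i,u_i).$$

The *pseudo-residual* at $u$ is $-\nabla L(u)$. Whenever $f^*$ appears, it is a minimizer over $V$ with $\|f^*\|\le R$.

**Assumption 2.1.** The prediction vectors of $\mathcal B$ form a closed cone. In particular, learners can be rescaled and best fits exist.

### 2.1 Best Fit Weak Learners

A *weak-learner call* takes a target $c\in\mathbb R^n$ and returns some $\mathsf W(c)\in\arg\min_{b\in\mathcal B}\|c-b\|$. GBM adds a multiple of $\mathsf W(-\nabla L(f^m))$ to its current model $f^m$.

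We also use $J$ consecutive calls on one target. Starting from $p=0$, repeat $p\leftarrow p+\mathsf W(c-p)$ a total of $J$ times, and denote the resulting ensemble by $\mathrm{Fit}(c)$.

## 3 Bracketing and Implicit Gradient Boosting Machines

### 3.1 First Case: Learners that span the prediction space

Suppose that $k=0$, which is the setting of Lu et al. Each sample then has its own optimal prediction. If these were known, we could simply regress on them. A gradient boosting machine, however, sees the loss only through pseudo-residuals at ensembles it has already built, and it has little control over the individual predictions of those ensembles.

We keep for each sample an interval, or *bracket*, containing its optimal prediction, and we fit the next learner towards the midpoints. A prediction that falls inside its bracket becomes a new endpoint. A small ridge term $\mu$ provides finite initial brackets.

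> **Algorithm 1: Bracketing Gradient Boosting Machine (BGBM)**
>
> **Input.** A parameter $\mu>0$.
>
> **Initialization.** $f^0=0$ and $r^0=-\nabla L(0)$. Let $[\underline u_i,\overline u_i]$ be the interval with endpoints $0$ and $r_i^0/\mu$.
>
> For $m=0,\dots,M-1$:
>
> 1. Compute $r^m=-\nabla L(f^m)$.
> 2. For each $i$ with $\underline u_i<f_i^m<\overline u_i$, set $\underline u_i=f^m_i$ if $r^m_i\ge\mu f^m_i$, and set $\overline u_i=f^m_i$ otherwise.
> 3. Form the target $c^m=(\underline u+\overline u)/2-f^m$.
> 4. Set $f^{m+1}=f^m+\mathsf W(c^m)$.
>
> **Output.** $f^M$.

### 3.2 Main Setting: Arbitrary learners

When $k>0$, the unknown subspace $V$ couples the samples. We keep the three ensembles $f,g,h$ of AGBM and replace its gradient step by a much longer implicit step. Ideally we would move from $g$ to $g+d$, where

$$d=-\eta P\nabla L(g+d),\qquad \eta\gg1/\sigma.$$

Since $P$ is unknown, we solve this equation with a symmetric estimate $H$, initially the identity. The weak learner then checks $H$ on the one vector to which it was applied. If the check fails, we *repair* $H$ and try again. The key fact is that an entire run needs at most $2k$ repairs, even though the repairs are themselves inexact.

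The method has two options, with the following parameters. Short steps are used only when $k$ is too large for repairs to pay off.

| Option | $\eta$ | $\delta$ | $J$ | $\rho$ |
|---|---|---|---|---|
| Long steps, with $\kappa\ge1$ | $\kappa/\sigma$ | $(10\kappa)^{-3}$ | $\lceil6\Theta^{-2}\log(10\kappa)\rceil$ | $\kappa^{-3/2}/10$ |
| Short steps | $1/(2\sigma)$ | $1/3$ | $\lceil3\Theta^{-2}\rceil$ | not used |

> **Algorithm 2: Implicit Accelerated Gradient Boosting Machine (IAGBM)**
>
> **Initialization.** $f^0=h^0=s^0=0$, $H=I$, $\theta_m=2/(m+2)$ and $\alpha_m=\eta(m+1)/4$.
>
> For $m=0,\dots,T-1$:
>
> 1. Set $g^m=(1-\theta_m)f^m+\theta_mh^m$.
> 2. *Long step:* set $(f^{m+1},r^m)=\mathrm{LongStep}(g^m)$.
>    *Short step:* set $r^m=-\nabla L(g^m)$ and $f^{m+1}=g^m+\mathrm{Fit}(r^m)/\sigma$.
> 3. Set $s^{m+1}=s^m+\alpha_mr^m$ and $h^{m+1}=h^m+\mathrm{Fit}(s^{m+1}-h^m)$.
>
> **Output.** $f^T$.

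> **Algorithm 3: LongStep$(g)$.** The matrix $H$ persists between invocations.
>
> 1. Set $p_0=\mathrm{Fit}(-\nabla L(g))$.
> 2. If $H$ has an eigenvalue outside $[-\rho,2]$, let $w$ be a corresponding unit eigenvector. Otherwise find $d\in\mathbb R^n$ such that $w:=\nabla L(g)-\nabla L(g+d)$ satisfies
> $$\|d-\eta p_0-\eta(H+\rho I)w\|\le\eta\delta\|p_0\|.\tag{1}$$
> 3. *Check.* Set $p_1=\mathrm{Fit}(w)$. If $\|Hw-p_1\|\le\rho\|w\|$, return $f^+=g+\eta(p_0+p_1)$ and $r=-\nabla L(g+d)$.
> 4. *Repair.* Set $z=(Hw-p_1)/\|Hw-p_1\|$ and $\psi=Hz-\mathrm{Fit}(z)$. Replace $H$ by $H-\psi z^\top-z\psi^\top+\langle\psi,z\rangle zz^\top$, and go to step 2.

Solving (1) takes gradient evaluations of $L$ but no weak-learner calls. Unlike BGBM, this step evaluates the gradient at vectors that need not be ensembles.

## 4 Convergence Analysis

### 4.1 Assumptions

Throughout, $\ell(y,\cdot)$ is convex and $\sigma$-smooth for every $y$. Hence $L$ is convex and $\nabla L$ is $\sigma$-Lipschitz. The analysis of AGBM uses the same two properties.

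**Definition 4.1** (Lu and Mazumder, 2020). The *minimal cosine angle* (MCA) of $\mathcal B$ is

$$\min_{r\in V\setminus\{0\}}\ \max_{b\in\mathcal B\setminus\{0\}}\cos(r,b).$$

We write $\Theta>0$ for any lower bound on the MCA. Lu et al. (2020) take the minimum over all nonzero $r\in\mathbb R^n$. Their quantity is positive only if $k=0$, and the two definitions then agree.

For $b\in V$ we have $\|c-b\|^2=\|Pc-b\|^2+\|c-Pc\|^2$. Rescaling the learner that is best aligned with $Pc$ therefore gives

$$\|Pc-\mathsf W(c)\|^2\le(1-\Theta^2)\|Pc\|^2.\tag{2}$$

Iterating (2), with either row of parameters in Section 3.2, yields

$$\|\mathrm{Fit}(c)-Pc\|\le(1-\Theta^2)^{J/2}\|Pc\|\le\delta\|Pc\|.\tag{3}$$

Our upper bounds use only (2), so they also cover approximate fitting.

### 4.2 Computational Guarantees

We begin with the setting of AGBM.

**Theorem 4.1.** *Let $k=0$. For every $\mu>0$, every $M\ge0$ and every ensemble $f$, Algorithm 1 satisfies*

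$$L(f^M)-L(f)\le\frac\mu2\|f\|^2+\frac{\sigma+\mu}{2\mu^2}\|r^0\|^2\Big(1-\frac{\Theta^2}{2}\Big)^M.$$

*In particular, the choice $\mu=\sigma e^{-\Theta^2M/6}$ gives*

$$L(f^M)-L(f^*)\le\tfrac32\,\sigma R^2\,e^{-\Theta^2M/6}.$$

*Proof.* Let $v$ minimize $L_\mu=L+\frac\mu2\|\cdot\|^2$ over $\mathbb R^n$. Then $v_i$ is the zero of the strictly decreasing function $t\mapsto-\partial_t\ell(y_i,t)-\mu t$. This function equals $r_i^0$ at $t=0$. By convexity, its value at $t=r_i^0/\mu$ is zero or has the opposite sign. So $v_i$ lies in the initial bracket, and step 2 preserves this.

For the current model $f^m$ and the current brackets, define

$$\Phi=\|f^m-\underline u\|^2+\|f^m-\overline u\|^2=2\Big\|f^m-\frac{\underline u+\overline u}2\Big\|^2+2\Big\|\frac{\overline u-\underline u}2\Big\|^2.$$

Initially $\Phi=\|r^0\|^2/\mu^2$. Step 2 replaces some terms of the first expression by zero, so it does not increase $\Phi$.

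After step 2, no prediction lies in the interior of its bracket. Thus $|c_i^m|\ge(\overline u_i-\underline u_i)/2$ for all $i$, and $\Phi\le4\|c^m\|^2$. By (2) with $P=I$, step 4 lowers $\Phi$ by at least $2\Theta^2\|c^m\|^2\ge\Theta^2\Phi/2$. Since each $v_i$ lies in its bracket, at the end we have

$$\|f^M-v\|^2\le\Phi\le\mu^{-2}\|r^0\|^2(1-\Theta^2/2)^M.$$

The function $L_\mu$ is $(\sigma+\mu)$-smooth and is minimized at $v$, so

$$L(f^M)\le L_\mu(f^M)\le L_\mu(f)+\frac{\sigma+\mu}2\|f^M-v\|^2.$$

This proves the first bound. For the second, $k=0$ gives $\nabla L(f^*)=0$ and hence $\|r^0\|\le\sigma R$. The stated $\mu$ satisfies $\mu\le\sigma$ and $(1-\Theta^2/2)^M\le(\mu/\sigma)^3$. The two terms are therefore at most $\mu R^2/2$ and $\mu R^2$. ∎

**Remark 4.1.** For $\varepsilon\le\sigma R^2$, take $\mu=2\varepsilon/(3R^2)$, which involves neither $\Theta$ nor $\sigma$. The error is then at most $\varepsilon$ for all $M\ge6\Theta^{-2}\log(3\sigma R^2/(2\varepsilon))$. For strongly convex losses, this also removes the square root of the condition number from the bound for restarted AGBM (Lu et al., 2020, Theorem 4.2).

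The next theorem makes no assumption on the span. It also holds for any convex, $\sigma$-smooth $L$, whether or not $L$ is a sum over samples.

**Theorem 4.2.** *For every $k\ge0$, $T\ge1$ and $f\in V$, Algorithm 2 satisfies*

$$L(f^T)-L(f)\le\frac{4\|f\|^2}{\eta\,T(T+1)}.$$

*With long steps, where $\eta=\kappa/\sigma$, it makes at most*

$$(3T+4k)\,\lceil6\Theta^{-2}\log(10\kappa)\rceil$$

*weak-learner calls and $O((T+k)\sqrt\kappa\log(10\kappa))$ gradient evaluations. With short steps it makes $2T\lceil3\Theta^{-2}\rceil$ calls.*

*Proof Sketch.* The full proof is in Appendix A. Each repair divides $\det(I+(H-P)^2/\delta^2)$ by at least $(1+\delta^{-2})^{1/2}$. This determinant starts at $(1+\delta^{-2})^k$ and is never below $1$, which limits the number of repairs. A step that passes the check satisfies the inequality of an exact gradient step of length $\eta$, however large $\eta$ is. The usual potential for acceleration then gives the rate. ∎

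Thus dividing the error by $\kappa$ costs only a factor $\log(10\kappa)$ in calls. We now show that this trade-off is optimal. A *boosting algorithm* is any deterministic procedure that makes weak-learner calls on targets of its choice and outputs a linear combination of the answers. It may know $L$, $k$, $\Theta$ and $R$, and it may use unlimited computation.

**Theorem 4.3.** *Let $\Theta\in(0,1)$ and $\sigma,R>0$, and let $k\ge0$, $M\ge1$ and $1\le K\le k+1$ be integers. There is a $\sigma$-smooth weighted least squares loss with the following property. For every boosting algorithm making $M$ calls, there is a class $\mathcal B$ with codimension $k$, MCA at least $\Theta$ and a minimizer of norm $R$, together with exact best-fit answers, such that the output $f$ satisfies*

$$L(f)-L(f^*)\ge\frac{\sigma R^2}{2K^2}(1-\Theta^2)^{\lceil M/K\rceil}.$$

*Proof Sketch.* The full proof is in Appendix B. The minimizer is spread along a chain of $K$ directions, linked by the constraints that define $V$. Each constraint is in turn spread over $\lceil M/K\rceil$ hidden directions with geometrically growing weights. A learner with cosine $\Theta$ can always be produced while revealing only one more of these directions. ∎

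**Corollary 4.4.** *Let $\Theta^2\le1/2$ and $N=\sqrt{\sigma R^2/\varepsilon}\ge4$. Let $M^*$ be the least number of calls with which a boosting algorithm can guarantee error at most $\varepsilon$ on all instances with parameters $\sigma,R,\Theta,k$. Then*

$$\frac{Q}{12}\le M^*\le280\,Q,\qquad Q:=\frac{k+1}{\Theta^2}\log\Big(1+\frac N{k+1}\Big).$$

*The upper bound holds for all $\Theta\le1$.*

*Proof.* For the upper bound, put $x=N/(k+1)$.

- If $x\ge1$, use long steps with $T=2(k+1)$ and $\kappa=x^2$. The error is at most $\varepsilon$, and there are at most $70(k+1)\Theta^{-2}\log(10x^2)$ calls. This is at most $280Q$ because $10x^2\le(1+x)^4$.
- If $x<1$, use short steps with $T=\lceil3N\rceil$. The error is at most $\varepsilon$, and there are at most $32\Theta^{-2}N$ calls. In this case $Q\ge\Theta^{-2}N\log2$.

For the lower bound, $\Theta^2\le1/2$ gives $(1-\Theta^2)^{\lceil M/K\rceil}\ge\frac12e^{-2\Theta^2M/K}$. By Theorem 4.3,

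$$M^*\ge\Theta^{-2}K\log\frac N{2K}\qquad\text{for }1\le K\le k+1.$$

If $x\ge4$, take $K=k+1$ and use $(x/2)^3\ge1+x$ to get $M^*\ge Q/3$. Otherwise take $K=\lfloor N/4\rfloor\ge N/8$, which gives $M^*\ge\Theta^{-2}N/12\ge Q/12$. ∎

**Remark 4.2.** For $k=0$, the bound of Theorem 4.3 is exact, including its constant. An algorithm that knows the whole loss can run matching pursuit on its minimum-norm minimizer. By (2), this has error at most $\frac\sigma2R^2(1-\Theta^2)^M$. Theorem 4.1 shows that seeing only the pseudo-residuals of the current model costs at most a constant factor in the number of learners.

## 5 A Worked Example

We report no numerical experiments. The following example shows that a sharper analysis of AGBM itself could not yield Theorem 4.1.

Take one sample and exact fits. For $\eta\le1/\sigma$ and $\gamma\le1$, AGBM reads

$$g^m=(1-\theta_m)f^m+\theta_mh^m,\qquad f^{m+1}=g^m+\eta r^m,\qquad h^{m+1}=h^m+\gamma\eta r^m/\theta_m,$$

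with $r^m=-L'(g^m)$ and $f^0=h^0=0$. Fix $M$ and set $s=\sigma R/(2(M+1)^2)$. Let $L$ be the Huber loss whose derivative is $\sigma(u-R)$ clipped to $[-s,s]$. Its slope is $-s$ for $u\le R-s/\sigma$.

As long as all earlier residuals equal $s$, we have $h^m\le\frac s\sigma\cdot\frac{m(m+3)}4$ and, for $m\le M$,

$$\max(f^m,g^m)\le h^m+\frac{ms}\sigma\le\frac s\sigma\big((m+1)^2-1\big)\le\frac R2-\frac s\sigma.$$

By induction, all residuals up to iteration $M$ do equal $s$. Hence

$$L(f^M)-L(R)\ge\frac{sR}2=\frac{\sigma R^2}{4(M+1)^2}.$$

On the same instance, BGBM has error at most $\frac32\sigma R^2e^{-M/6}$.

## 6 Additional Discussions

### 6.1 Prior Knowledge of the Span

Algorithm 2 may start from any orthogonal projection $H_0$ in place of $I$. Since $\|H_0-P\|\le1$, the proof then holds with $k$ replaced by the rank of $H_0-P$. In particular, if the span is known, $O(\Theta^{-2}\log N)$ calls suffice in every codimension. This applies to decision stumps, whose span consists of the additive functions. The $1/M^2$ barrier for large $k$ is the cost of discovering the span through the fitting routine.

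### 6.2 Scope of the Results

All our bounds concern training loss. The parameters $\mu$ and $\kappa$ depend on the target accuracy. Long steps must store $H-I$, which has rank at most $4k$. The lower bound is for deterministic algorithms, uses $n=O(M+k)$ samples, and lets the adversary break ties between best fits. We have not optimized the constants in Corollary 4.4.

## 7 Conclusion

Under the hypotheses of AGBM, the optimal number of weak learners is of order $\Theta^{-2}\log N$ rather than $\Theta^{-2}N$, and a simple stagewise algorithm attains it. For general classes, the codimension of the span determines the answer. Convergence is exponential once the number of calls is large compared with $(k+1)/\Theta^2$. Between about $1/\Theta^2$ and $(k+1)/\Theta^2$ calls, the rate $1/(\Theta^4M^2)$ is the best possible.

# Appendix

## A Proof of Theorem 4.2

For long steps, note that $\rho\le1/10$ and $\delta=\rho^2/10\le\rho/100$. The first lemma shows that Algorithm 3 is well defined.

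**Lemma A.1.** *If step 2 of Algorithm 3 selects an eigenvector, the check fails. Otherwise, a solution of (1) can be found with $O(\sqrt\kappa\log(10\kappa))$ gradient evaluations.*

*Proof.* Let $Hw=\lambda w$ with $\|w\|=1$. By (3),

$$\|p_1\|\le1+\delta,\qquad\langle w,p_1\rangle=\langle Pw,p_1\rangle\ge(1-\delta)\|Pw\|^2\ge0.$$

If $\lambda>2$, then $\|Hw-p_1\|>1-\delta>\rho$. If $\lambda<-\rho$, then $\langle w,p_1-Hw\rangle>\rho$. The check fails in both cases.

Otherwise, $G=H+\rho I$ satisfies $0\preceq G\preceq3I$. For $\xi\in\mathbb R^n$, put $d=\eta p_0+G^{1/2}\xi$ and

$$\phi(\xi)=\tfrac12\|\xi\|^2+\eta\big(L(g+d)-\langle\nabla L(g),d\rangle\big).$$

This function is $1$-strongly convex and $(1+3\kappa)$-smooth, with gradient $\xi-\eta G^{1/2}w$. Therefore

$$G^{1/2}\nabla\phi(\xi)=d-\eta p_0-\eta Gw,\qquad\|\nabla\phi(0)\|\le\sqrt3\,\kappa\eta\|p_0\|.$$

So (1) holds once $\|\nabla\phi\|$ has been reduced by the factor $3\kappa/\delta$. On a $1$-strongly convex, $\Lambda$-smooth function, the accelerated gradient method reduces the gradient norm by a factor $\omega$ in $O(\sqrt\Lambda\log(2\Lambda\omega))$ iterations (Nesterov, 2004, Section 2.2). This gives the stated count. ∎

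The next lemma is the only place where the codimension enters.

**Lemma A.2.** *A run of Algorithm 2 makes at most $2k$ repairs.*

*Proof.* For an $n\times n$ matrix $A$, define $D(A)=\det(I+A^\top A/\delta^2)$. Then $D(A)=D(A^\top)\ge1$.

Consider a repair with vectors $w$ and $z$, and let $\Pi=I-zz^\top$. With $a=A^\top z$ we have $A^\top A=A^\top\Pi A+aa^\top$. The matrix determinant lemma gives

$$\frac{D(A)}{D(\Pi A)}=1+a^\top(\delta^2I+A^\top\Pi A)^{-1}a.$$

The check has failed, so $w\ne0$. Using Cauchy–Schwarz for the left inequality, we obtain

$$1+\frac{\langle z,Aw\rangle^2}{\delta^2\|w\|^2+\|\Pi Aw\|^2}\le\frac{D(A)}{D(\Pi A)}\le1+\frac{\|A^\top z\|^2}{\delta^2}.\tag{4}$$

Let $H'$ be the repaired matrix, and put $E=H-P$ and $E'=H'-P$. Both are symmetric. The update gives $H'z=\mathrm{Fit}(z)$ and $\Pi H'\Pi=\Pi H\Pi$. Hence $\|E'z\|\le\delta$ and $\Pi E'\Pi=\Pi E\Pi$.

Apply the upper bound in (4) to $E'$ and to $E'\Pi$, and then the lower bound to $E\Pi$:

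$$D(E')\le2D(\Pi E')=2D(E'\Pi)\le4D(\Pi E'\Pi)=4D(\Pi E\Pi)\le4D(E\Pi)=4D(\Pi E).$$

Next, write $Ew=(Hw-p_1)+(p_1-Pw)$. The first term is a positive multiple of $z$ of length greater than $\rho\|w\|$. The second has length at most $\delta\|w\|$. Thus $\langle z,Ew\rangle\ge(\rho-\delta)\|w\|$ and $\|\Pi Ew\|\le\delta\|w\|$. The lower bound in (4), applied to $E$, now yields

$$\frac{D(E)}{D(E')}\ge\frac{(\rho-\delta)^2}{8\delta^2}\ge\frac{10\cdot0.99^2}{8\delta}\ge(1+\delta^{-2})^{1/2}.$$

Initially $D(H-P)=D(I-P)=(1+\delta^{-2})^k$. Since $D\ge1$ throughout, there are at most $2k$ repairs. ∎

Both kinds of step satisfy the same descent inequality.

**Lemma A.3.** *Let $(f^+,r)$ be the result of a long or short step from $g\in V$. For every $v\in V$,*

$$L(f^+)\le L(v)+\langle Pr,v-g\rangle-\frac\eta2\|Pr\|^2.\tag{5}$$

*Proof.* For a short step, let $p=\mathrm{Fit}(r)$. Smoothness and (3) give

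$$L(f^+)\le L(g)-\frac1{2\sigma}\big(\|Pr\|^2-\|p-Pr\|^2\big)\le L(g)-\frac\eta2\|Pr\|^2.$$

Convexity gives $L(g)\le L(v)+\langle Pr,v-g\rangle$, and (5) follows.

For a long step, let $p=p_0+p_1$. Then $\|p_0\|\le\|p\|+2\|w\|$. Combining (1) with the successful check,

$$\|d-\eta p\|\le\eta\big(\delta\|p_0\|+2\rho\|w\|\big)\le\eta\big(\delta\|p\|+3\rho\|w\|\big).$$

It follows that $\|w\|\le\sigma\|d\|\le\kappa(1+\delta)\|p\|+3\kappa\rho\|w\|$. Since $3\kappa\rho\le0.3$, we get

$$\|w\|\le\tfrac32\kappa\|p\|,\qquad\|d-\eta p\|\le\eta\big(\delta+\tfrac92\kappa\rho\big)\|p\|\le\frac{\eta\|p\|}{2\sqrt\kappa}.\tag{6}$$

The vectors $p_0$ and $p_1$ are the fits of $r-w$ and $w$. By (3) and (6),

$$\|p-Pr\|\le\delta\|Pr\|+2\delta\|w\|\le\delta\|p-Pr\|+\delta(1+3\kappa)\|p\|.$$

As $\delta(1+3\kappa)\le0.004$, this implies $\|p-Pr\|\le\|p\|/2$.

Now apply smoothness and convexity at the point $g+d$, where the gradient is $-r$. Together with (6), they give

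$$
\begin{aligned}
L(f^+)&\le L(v)+\langle r,v-f^+\rangle+\frac\sigma2\|\eta p-d\|^2\\
&\le L(v)+\langle Pr,v-g\rangle-\eta\langle Pr,p\rangle+\frac\eta8\|p\|^2.
\end{aligned}
$$

Finally, $2\langle Pr,p\rangle=\|Pr\|^2+\|p\|^2-\|p-Pr\|^2\ge\|Pr\|^2+\frac34\|p\|^2$. Substituting this proves (5). ∎

*Proof of Theorem 4.2.* Put $A_m=\eta m(m+1)/8$. Then

$$\theta_mA_{m+1}=\alpha_m,\qquad(1-\theta_m)A_{m+1}=A_m,\qquad\eta A_{m+1}/2\ge\alpha_m^2.$$

Define $\Delta_m=L(f^m)-L(f)$, $\beta_m=\alpha_m\|Pr^m\|$ and $e^m=Ps^m-h^m$.

Apply (5) with $v=(1-\theta_m)f^m+\theta_mf$, so that $v-g^m=\theta_m(f-h^m)$. Bounding $L(v)$ by convexity and multiplying by $A_{m+1}$ gives

$$A_{m+1}\Delta_{m+1}-A_m\Delta_m\le\alpha_m\langle Pr^m,f-Ps^m\rangle+\beta_m\|e^m\|-\beta_m^2.$$

Since $Ps^{m+1}=Ps^m+\alpha_mPr^m$, the first term on the right equals

$$\tfrac12\|f-Ps^m\|^2-\tfrac12\|f-Ps^{m+1}\|^2+\tfrac12\beta_m^2.$$

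Summing over $m<T$, we obtain

$$A_T\Delta_T\le\tfrac12\|f\|^2+\sum_{m<T}\beta_m\|e^m\|-\tfrac12\sum_{m<T}\beta_m^2.$$

We have $e^0=0$, and (3) gives $\|e^{m+1}\|\le\delta(\|e^m\|+\beta_m)$. Hence $\|e^m\|\le\sum_{j<m}\delta^{m-j}\beta_j$. Using $2\beta_m\beta_j\le\beta_m^2+\beta_j^2$ and $\delta\le1/3$,

$$\sum_{m<T}\beta_m\|e^m\|\le\frac\delta{1-\delta}\sum_{m<T}\beta_m^2\le\tfrac12\sum_{m<T}\beta_m^2.$$

So $\Delta_T\le\|f\|^2/(2A_T)$, which is the claimed rate.

With long steps, each iteration uses Fit three times: for $p_0$, for the successful check, and for $h$. Each repair accounts for two further uses. By Lemma A.2, the total is at most $3T+4k$, and (1) is solved at most $T+2k$ times. Lemma A.1 then bounds the gradient evaluations. With short steps, each iteration uses Fit twice. ∎

## B Proof of Theorem 4.3

Put $q=1-\Theta^2$ and $J=\lceil M/K\rceil$. By granting extra calls, we may assume $M=KJ$. By rescaling the regression target, we may assume $R^2=K$.

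**The loss.** Take samples with distinct features, so that every vector is the prediction vector of some function. Split $\mathbb R^n$ into coordinate subspaces $Y_1,Y_2,Y_3$ of dimensions $3M+1$, $3M+1$ and $k+1-K$. Fix a coordinate vector $z_1\in Y_1$ and let

$$L(u)=\frac\sigma2\|P_1u-z_1\|^2,$$

where $P_1$ projects onto $Y_1$. This is least squares with sample weights in $\{0,\sigma\}$. All learners will vanish on the coordinates of $Y_3$. The $Y_3$-component of a target then has no effect on its best fit, so we discard it.

**The subspace.** Call a unit vector *fresh* if it is orthogonal to all targets received so far and to all vectors chosen so far, including $z_1$.

Write the index of a call as $m=(j-1)J+t$, with $1\le j\le K$ and $1\le t\le J$. On receiving the target $c_m$, the adversary chooses fresh vectors $e_m$ and $o_m$ in $Y_1$, one after the other. If $t=J$ and $j<K$, it also chooses a fresh $z_{j+1}\in Y_2$. Each choice is subject to at most $3M$ linear constraints, so it is possible.

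Set $z_{K+1}=0$ and $a_t=\Theta q^{-t/2}$. Note that

$$1+a_1^2+\dots+a_t^2=q^{-t}.\tag{7}$$

Define

$$w_j=z_j-z_{j+1}+\sum_{t=1}^Ja_te_{(j-1)J+t}\quad(1\le j\le K),\qquad V=(Y_1\oplus Y_2)\cap\{w_1,\dots,w_{K-1}\}^\perp.$$

The $w_j$ are linearly independent, so $V$ has codimension $(k+1-K)+(K-1)=k$. The last vector $w_K$ is not among the constraints.

**The answers.** Fix $m=(j-1)J+t$. Let $U$ be the span of $c_1,\dots,c_m$ and of all vectors chosen before call $m$. Every vector chosen at call $m$ or later is orthogonal to $U$. The projection of $w_l$ onto $U$ is therefore $w_l$ for $l<j$ and zero for $l>j$. For $l=j$ it is

$$\bar w=z_j+\sum_{t'<t}a_{t'}e_{(j-1)J+t'},\qquad\|\bar w\|^2=q^{1-t}.$$

Let $v=Pc_m$, and let $\bar v$ be its projection onto $U$. We have $v=c_m-\sum_{l<K}\lambda_lw_l$, where the coefficients $\lambda_l$ depend only on the numbers $\langle c_m,w_l\rangle$ and on the Gram matrix of the $w_l$. Neither depends on later choices. So $\bar v$ and $\|v\|$ are already determined at call $m$.

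Define

$$b_m=\bar v-\frac{\langle\bar v,\bar w\rangle}{a_t}\,e_m+\pi_mo_m,$$

where $\pi_m\ge0$ is chosen so that $\|b_m\|=\|v\|/\Theta$. This is possible because the first two terms have total squared norm at most $\|\bar v\|^2(1+q/\Theta^2)\le\|v\|^2/\Theta^2$. The adversary answers with a best fit to $c_m$ among the real multiples of $b_1,\dots,b_m$.

**Lemma B.1.** *Each $b_m$ is orthogonal to all of $w_1,\dots,w_K$, and in particular lies in $V$. Moreover,*

$$|\langle c_{m'},b_m\rangle|\le\Theta\|Pc_{m'}\|\,\|b_m\|\qquad\text{for all }m'\le m,$$

*with equality when $m'=m$.*

*Proof.* For $l<j$ we have $w_l\in U$ and $l<K$, so $\langle b_m,w_l\rangle=\langle v,w_l\rangle=0$. For $l=j$, the contributions of $\bar v$ and $e_m$ cancel. For $l>j$, the vector $w_l$ is orthogonal to $U$, $e_m$ and $o_m$.

If $m'\le m$, then $c_{m'}\in U$, so $\langle c_{m'},b_m\rangle=\langle c_{m'},v\rangle=\langle Pc_{m'},v\rangle$. The second claim follows from Cauchy–Schwarz and $\|v\|=\Theta\|b_m\|$. ∎

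It remains to exhibit one fixed class that is consistent with all the answers. Let $S$ be the span of $Pc_1,\dots,Pc_M$, with orthogonal projection $P_S$. Define the closed cones

$$\mathcal C=\{b\in V:\|P_Sb\|\le\Theta\|b\|\},\qquad\mathcal B=\mathcal C\cup\mathbb Rb_1\cup\dots\cup\mathbb Rb_M.$$

**Lemma B.2.** *The class $\mathcal B$ spans $V$ and has MCA at least $\Theta$. Every answer is a best fit over $\mathcal B$.*

*Proof.* The vector $o_M$ lies in $V\cap S^\perp$, so this space is nonzero. A unit vector $u\in V\setminus\mathcal C$ can therefore be written as

$$u=s\cos\varphi+o\sin\varphi,\qquad0\le\varphi<\arccos\Theta,$$

with unit vectors $s\in S$ and $o\in V\cap S^\perp$. The unit vector $\Theta s+\sqrt q\,o$ belongs to $\mathcal C$, and its inner product with $u$ is $\cos(\arccos\Theta-\varphi)\ge\Theta$. Thus every nonzero vector of $V$ has cosine at least $\Theta$ with some learner. Since $\mathcal B\subseteq V$, this proves the first claim.

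Fitting $c_m$ by a multiple of $b\ne0$ lowers the squared error by $\langle c_m,b\rangle^2/\|b\|^2$. If $Pc_m=0$, the best fit is zero, and so is the answer. Otherwise, by Lemma B.1, the decrease equals $\Theta^2\|Pc_m\|^2$ for $b_m$ and is no larger for any later $b_{m'}$. It is also no larger for $b\in\mathcal C$, because $\langle c_m,b\rangle=\langle Pc_m,P_Sb\rangle$. Hence a best fit among the multiples of $b_1,\dots,b_m$ is a best fit over $\mathcal B$. ∎

*Proof of Theorem 4.3.* By Lemma B.2, the interaction above is a valid run on the class $\mathcal B$. The vector $f^*=z_1+\dots+z_K$ is orthogonal to $w_1,\dots,w_{K-1}$, so it lies in $V$. It satisfies $L(f^*)=0$ and $\|f^*\|^2=K=R^2$.

The output $f$ is a linear combination of the $b_m$. By Lemma B.1, it is orthogonal to

$$w=\sum_{j=1}^Kw_j=z_1+\sum_{j=1}^K\sum_{t=1}^Ja_te_{(j-1)J+t}\in Y_1.$$

Consequently $\langle z_1-P_1f,w\rangle=1$. By (7), $\|w\|^2=1+K(q^{-J}-1)\le Kq^{-J}$. Cauchy–Schwarz now gives

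$$L(f)-L(f^*)=\frac\sigma2\|z_1-P_1f\|^2\ge\frac{\sigma}{2\|w\|^2}\ge\frac{\sigma q^J}{2K}=\frac{\sigma R^2}{2K^2}(1-\Theta^2)^{\lceil M/K\rceil}.\qquad∎$$
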